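# Revealing chosen capabilities in General Lotto games: the optimal form of ambiguity

Claude

*Autonomous unpublished manuscript*

**Abstract.** What should a competitor let its opponent verify about capabilities that it has yet to acquire? We study a General Lotto game in which a signaler commits to a public signaling policy and then secretly buys its budget. An adversary sees the signal and buys its own resources. Costs are linear and commonly known, and the signaler's unit cost is $k$ times the adversary's. Over all policies and all randomized budgets, the signaler's largest equilibrium payoff, as a share of the total battlefield value, is $1-k/2$ for $k\le 3/2$ and $1/(8(k-1))$ for $k>3/2$. In the first range full revelation is optimal. In the second, every optimal outcome mixes the same two budgets, and the signal never indicates which was bought. A policy with three signals attains the optimum in all of its equilibria. If purchases and signals may alternate and $k>1$, two rounds bring the signaler arbitrarily close to $1/(2k)$ in every equilibrium, and no finite number of rounds gives more.

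## 1. Introduction

A state that accepts inspections, or a firm that accepts security audits, decides what its rivals will learn. It also changes its own incentives, because it will choose its capabilities knowing how they are to be reported. A bluff is tempting once weak capabilities can pass for strong ones, and the rival will anticipate this.

Paarporn and Brown [1] showed that revealing capabilities can pay in a General Lotto game. In their model, nature draws the signaler's budget from a Bernoulli distribution. Within a class of binary policies, they identify when a noisy signal helps by deterring the adversary's investment. Earlier, Paarporn, Chandan, Alizadeh and Marden [2] showed that a player who commits to a Bernoulli lottery over its budget can earn up to four times as much as with a deterministic budget. Both papers assume two budget levels, and neither requires the player to be willing to buy the budget that it ends up holding.

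This paper drops both assumptions. The signaler chooses any positive budget in secret and commits only to how that budget will be signaled. The adversary's prior is therefore an equilibrium object. Signals are public, and costs are commonly known and, unless stated otherwise, linear. Writing $k$ for the ratio of the signaler's unit cost to the adversary's, we obtain the following.

- We find the signaler's best equilibrium payoff over all policies, for every $k$. We also give a policy that delivers it in every equilibrium.
- For $k>3/2$, the optimal budget distribution is unique and Bernoulli, and the optimal signal is uninformative on the equilibrium path. Its role is to rule out the other budgets.
- The best equilibrium payoff is unchanged if verifiable statements replace commitment. Two budgets also suffice for a broad class of nonlinear costs of the signaler.
- For $k>1$, two rounds of purchases and signals approximate the whole Pareto frontier of what any finite number of rounds can achieve.

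**Related works:** In Bayesian persuasion [3] the state is exogenous. This is also so for the private types in recent work on designing deterrent signals [4]. Signals about a hidden action have been studied under moral hazard [5] and in the hold-up problem [6, 7], where partial observability of an investment can be valuable. Baliga and Sjöström [8] study ambiguity about weapons created by refusing inspections, and Meirowitz and Sartori [9] study uncertainty created by hidden arming. Hinnosaar [10] studies when past efforts should be disclosed in Tullock contests.

Two papers on limited commitment are closest in method. Bizzotto, Hinnosaar and Vigier [11] design partitions of a leader's actions, including partitions with non-convex cells. Their outcomes are pure, and the leader never does better than under full revelation. Here the optimum is mixed and does better. Conitzer [12] lets the leader commit to a distribution over the cells of a given partition and studies computation. Our signaler cannot commit to any such distribution.

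## 2. Preliminaries on General Lotto games

### 2.1 Complete information Lotto games

Players $\mathcal A$ and $\mathcal B$ contest $n$ battlefields with values $v_j>0$, normalized so that $\sum_jv_j=1$. A player with budget $a$ chooses a random allocation $x\in\mathbb R^n_{\ge0}$ with $\mathbb E\sum_jx_j\le a$. The allocations $x$ of $\mathcal A$ and $y$ of $\mathcal B$ are independent. Player $\mathcal A$ receives $\sum_jv_j\mathbb P(x_j\ge y_j)$, and $\mathcal B$ receives the rest.

With known budgets $a,B>0$, the equilibrium payoff of $\mathcal A$ is $a/(2B)$ if $a\le B$, and $1-B/(2a)$ otherwise [13, 14].

We say that a player *plays* a random variable $Z\ge0$ if it allocates $v_jZ$ to each battlefield $j$. This uses the budget $\mathbb EZ$.

### 2.2 Lotto games with asymmetric budget uncertainty

A *belief* is any probability distribution $\mu$ on $(0,\infty)$ for the budget of $\mathcal A$. In the *continuation game* at $\mu$, player $\mathcal B$ publicly buys a budget $B\ge0$, possibly at random, and pays $B$. The Lotto game follows, with $\mathcal A$ knowing its own budget.

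A *continuation equilibrium* specifies a Bayes–Nash equilibrium after every $B$, and an investment that is optimal given these. For every $a>0$, let $P(a)$ be the supremum of the Lotto payoffs that budget $a$ can obtain against $\mathcal B$'s allocation, averaged over $\mathcal B$'s investment. Note that $P(a)$ is defined even for budgets that $\mathcal B$ does not expect.

## 3. The signaling General Lotto game with a chosen budget

A *signaling policy* is a Markov kernel $\sigma(ds\mid a)$ from budgets to any standard Borel set of signals. Play proceeds as follows.

**Stage 1:** Player $\mathcal A$ publicly commits to $\sigma$. It then secretly buys a budget $a>0$, possibly at random, and pays $ka$. Both players observe a signal $s\sim\sigma(\cdot\mid a)$.

**Stage 2:** Player $\mathcal B$ forms a belief $\mu_s$ and buys its budget.

**Stage 3:** The Lotto game is played. Each player receives its Lotto payoff less its cost.

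A game with total value $\phi$ and unit costs $c_{\mathcal A},c_{\mathcal B}$ reduces to this one with $k=c_{\mathcal A}/c_{\mathcal B}$. Budgets are then measured in units of $\phi/c_{\mathcal B}$, and payoffs in units of $\phi$.

**Definition 1.** An *equilibrium of $\sigma$* consists of a budget distribution $\mu$ and, measurably in $s$, a belief $\mu_s$ and a continuation equilibrium at $\mu_s$ with payoff function $P_s$. We require that:

1. $\mu_s$ is a version of the conditional distribution of $a$ given $s$;
2. $\mu$ is concentrated on the maximizers of $\int P_s(a)\,\sigma(ds\mid a)-ka$;
3. if $\sigma$ is deterministic or has finitely many signals, each $\mu_s$ is concentrated on budgets that can produce $s$.

We write $U$ for the maximum in condition 2 and $U_{\mathcal B}$ for the expected payoff of $\mathcal B$. Our upper bounds do not use condition 3. *Full revelation* is the policy $s=a$, and *secrecy* is the policy with one signal.

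**Definition 2.** A *multi-round policy* divides Stage 1 into finitely many rounds. In each round, $\mathcal A$ secretly adds a nonnegative amount to its budget at unit cost $k$. A public signal is then drawn, which may depend on all purchases and signals so far. The final total must be positive. Equilibrium is defined as above, with $s$ the history of signals, $a$ the total, and $\mathcal A$ randomizing over optimal purchase plans.

The word "policy" alone always means one round.

## 4. Main results

Define

$$
V(k)=\begin{cases}1-\dfrac k2,& 0<k\le \dfrac32,\\[2mm] \dfrac1{8(k-1)},& k>\dfrac32.\end{cases}
$$

For $k>3/2$, let

$$
t^*=\frac{2k-3}{4k(k-1)},\qquad A_\ell=\frac{t^*}{2(2k-1)},\qquad A_h=\frac{1-V(k)}k,\qquad p^*=1-(2k-1)t^*,
$$

and let $\mu^*=(1-p^*)\delta_{A_\ell}+p^*\delta_{A_h}$. Fix any $A_0\in(0,A_\ell)$. The policy $\sigma^*$ is as follows.

- The budgets $A_\ell$ and $A_h$ produce the signal *pass*.
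- The budget $A_0$ produces *pass* or *low*, each with probability $1/2$.
- Every other budget produces *fail*.

**Theorem 4.1.** *Let $k>0$.*

*(a) Every equilibrium of every policy has $U\le V(k)$.*

*(b) Take full revelation if $k\le3/2$, and $\sigma^*$ if $k>3/2$. This policy has an equilibrium, and all of its equilibria have $U=V(k)$.*

*(c) Let $k>3/2$. If an equilibrium of any policy has $U=V(k)$, then $\mu=\mu^*$, $\mu_s=\mu^*$ almost surely, and $U_{\mathcal B}=1-3/(2k)$.*

Commitment is not needed to make this payoff attainable.

**Corollary 4.1.** *Suppose that $\mathcal A$ commits to no policy. After buying $a$, it may announce any closed subset of $(0,\infty)$ containing $a$, and $\mathcal B$'s belief must be concentrated on that set. Then the largest equilibrium payoff of $\mathcal A$ is $V(k)$.*

The sufficiency of two budgets does not depend on the signaler's cost being linear.

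**Theorem 4.2.** *Replace $ka$ by a continuous, strictly increasing, unbounded cost $K(a)$ with $K(a)=O(a)$ as $a\to0$. Suppose some policy has an equilibrium with payoff $U$. Then at least one of the following holds.*

1. *Full revelation has an equilibrium with payoff at least $U$.*
2. *Some policy that merges two budgets into one signal, and reveals all others, has an equilibrium with payoff $U$ in which only those two budgets are bought.*

Next we allow several rounds.

**Theorem 4.3.**

*(a) In every equilibrium of every multi-round policy, $w=1-U_{\mathcal B}$ lies in $[0,1]$ and $U\le w-kw^2/2$. Hence $U\le V(k)$ for $k\le1$, and $U\le1/(2k)$ for $k>1$.*

*(b) Let $k>1$, $w\in(0,1/k]$ and $\varepsilon>0$. There is a two-round policy with finitely many signals that has an equilibrium, and whose equilibria all satisfy*

$$
U\ge w-\frac{kw^2}2-\varepsilon,\qquad U_{\mathcal B}\ge1-w-\varepsilon .
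$$

The last result shows how these gains depend on timing.

**Proposition 4.1.**

*(a) Consider multi-round policies whose last signal is constant, so that $\mathcal A$ can always add resources unobserved. The largest equilibrium payoff over these policies is $(1-k/2)_+$.*

*(b) Suppose the players buy their budgets simultaneously and only then receive signals about them, public or private. For all such signals, every equilibrium has $U=(1-k)_+$ and $U_{\mathcal B}=(1-1/k)_+$. In particular, these are the payoffs under secrecy.*

*Discussion of main results:* For $k>3/2$, the signaler's best payoffs compare as follows.

| Regime | Payoff | At $k=2$ |
|---|---|---|
| Secrecy | $0$ | $0$ |
| Unobserved final purchases | $(1-k/2)_+$ | $0$ |
| Full revelation | $\max\{1-k/2,\ 1/(8k)\}$ | $1/16$ |
| Optimal policy | $1/(8(k-1))$ | $1/8$ |
| Two or more rounds (supremum) | $1/(2k)$ | $1/4$ |

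At $k=2$, the signaler buys $A_h=7/16$ with probability $5/8$ and $A_\ell=1/48$ otherwise. The adversary buys $1/16$, fights the low budget, and concedes everything to the high one.

Each budget protects the other. The chance of an unbeatable opponent lowers the adversary's investment, which helps the low budget. The chance of a cheap victory keeps the adversary from arming against the high budget. Without verification, the signaler would deviate to the intermediate budget $t^*$, which wins everything at a lower cost than $A_h$. The signal certifies that it has not done so.

This mechanism differs from that of [1], where useful signals are informative and deter investment. Here, for $k>3/2$, the optimal signal does neither on the equilibrium path. Since $A_h<1/2$, the prior $\mu^*$ even lies in the region where [1] finds no benefit from signaling.

For large $k$, the last row of the table is four times the payoff from full revelation. This is the factor that [2] obtains by assuming commitment to a lottery. Theorem 4.1 shows that one signal cannot replace that commitment, and Theorem 4.3 shows that two can, up to an arbitrarily small loss.

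## 5. Analysis

We first solve Stages 2 and 3 for an arbitrary belief. We then determine which budgets can be bought in equilibrium.

### 5.1 Equilibrium investment level

Let $g_t(a)=\min\{1,a/t\}$ for $t>0$, and let $g_0\equiv1$. This is the distribution function of the uniform law on $[0,t]$. For a distribution $\rho$ of $t$, put $g_\rho=\int g_t\,\rho(dt)$. Define

$$
f_\mu(t)=1-\mathbb E_\mu g_t(a)-\frac t2,\qquad W(\mu)=\max_{t\ge0}f_\mu(t),\qquad T(\mu)=\arg\max_{t\ge0}f_\mu(t).
$$

The function $f_\mu$ is continuous, vanishes at $0$ and tends to $-\infty$. So $W(\mu)\ge0$, and $T(\mu)$ is nonempty and compact.

The next proof uses the uniform strategies of [13]. Concave distribution functions and stochastic orders were used for contests with random endowments in [15].

**Lemma 5.1.**

*(a) In every continuation equilibrium at $\mu$, player $\mathcal B$ earns $W(\mu)$. There is a distribution $\rho$ on $T(\mu)$ such that $P\ge g_\rho$ everywhere and $P=g_\rho$ $\mu$-almost everywhere.*

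*(b) For every distribution $\rho$ on $T(\mu)$, some continuation equilibrium has $P=g_\rho$ everywhere.*

*Proof.* Suppose $\mathcal B$ plays a variable with distribution function $g_\rho$, at cost $\int (t/2)\,d\rho$. By Jensen's inequality, budget $a$ obtains $\sum_jv_j\mathbb E g_\rho(x_j/v_j)\le g_\rho(a)$, with equality if it plays the constant $a$. So $\mathcal B$ can guarantee the net payoff $\int f_\mu\,d\rho$, and in particular $W(\mu)$.

(a) Fix an equilibrium investment $B$ and the allocation $y$ that follows it. The function $G(x)=\sum_jv_j\mathbb P(y_j\le v_jx)$ is a distribution function with mean at most $B$. So is its least concave majorant $\hat G$ on $[0,\infty)$.

Every concave distribution function on $[0,\infty)$ is a mixture of the $g_t$ (Khinchin's representation). Thus $\hat G=g_\rho$ with $\int (t/2)\,d\rho\le B$. Playing $X$ earns $\mathbb EG(X)$, and two-valued $X$ of mean $a$ come arbitrarily close to $\hat G(a)$. Hence $P\ge g_\rho$ after this investment, and

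$$
W(\mu)\le 1-\mathbb E_\mu P(a)-B\le\int f_\mu\,d\rho\le W(\mu).
$$

Equality throughout gives the claim. If the investment is random, average the resulting $\rho$. All these operations are measurable in $G$.

(b) We construct an equilibrium after each $B>0$, the case $B=0$ being trivial. For $c>0$, let $W^c<1$ and $T^c$ be the maximum and the set of maximizers of $1-\mathbb E_\mu g_t(a)-ct/2$. The sets $T^c$ have a closed graph and lie in $[0,2/c]$, and $\min T^c\to\infty$ as $c\to0$. Their convex hulls therefore cover $(0,\infty)$. Choose $c$ and a distribution $\rho'$ on $T^c$ with mean $2B$. Playing $g_{\rho'}$ guarantees $\mathcal B$ the Lotto payoff $W^c+cB$.

Let $X$ have distribution function $\min\{1,W^c+cx\}$ on $x\ge0$. Put $r=(1-W^c)/c$ and $Z=\min\{a,r\}$. For $0\le t\le r$, the definition of $W^c$ gives

$$
\mathbb E(t-Z)_+\le tW^c+\frac{ct^2}2=\mathbb E(t-X)_+ .
$$

The inequality between the two expectations extends to $t>r$, where both have slope one.

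Strassen's theorem [16] states that bounded variables satisfying this inequality for all $t$ can be coupled so that $\mathbb E[X\mid Z]\le Z$. Let each budget play the corresponding conditional law of $X$. Then any allocation of $\mathcal B$ earns at most $\sum_jv_j(W^c+c\,\mathbb Ey_j/v_j)\le W^c+cB$. So we have a saddle point.

The net payoff of $\mathcal B$ at this saddle point is $\int f_\mu\,d\rho'\le W(\mu)$. At $B=\int(t/2)\,d\rho$ we may take $c=1$ and $\rho'=\rho$, which attains $W(\mu)$. ∎

We write $\mathbb E[Y;E]$ for $\mathbb E[Y\mathbf 1_E]$. For every Borel set $E$ and every $\tau>0$,

$$
f_\mu(\tau)\ge\mu(E)-\frac{\mathbb E_\mu[a;E]}\tau-\frac\tau2 . \tag{1}
$$

Maximizing over $\tau$ gives

$$
W(\mu)\ge\mu(E)-\sqrt{2\,\mathbb E_\mu[a;E]} . \tag{2}
$$

In particular, $W(\mu)=0$ requires $\mathbb E_\mu a\ge1/2$. If $\mathbb E_\mu a<1/2$, every element of $T(\mu)$ is positive.

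**Lemma 5.2.** *In (a) and (b), let $t\in T(\mu)$ be positive, and let $u=\mu((0,t))$.*

*(a) We have $\mu(\{t\})=0$, $\mathbb E_\mu[a;a<t]=t^2/2$, and $W(\mu)=u-t$. In particular $t\le1$.*

*(b) If $\mu$ is concentrated on $(0,b]$ and $u<1$, then $u\ge1-2b+2t$. Equality requires $\mu(\{b\})=1-u$.*

*(c) Let $\mu=(1-q)\delta_a+q\delta_b$ with $a<b<1/2$ and $0<q<1$, and put $t=\sqrt{2(1-q)a}$. If $q\le2(b-t)$, then $t\in T(\mu)$. If the inequality is strict, then $T(\mu)=\{t\}$.*

*Proof.* (a) For both $E=(0,t)$ and $E=(0,t]$, inequality (1) is an equality at $\tau=t$. Hence $t$ maximizes its right side, and $\mathbb E_\mu[a;E]=t^2/2$ for both sets. The claims follow.

(b) Put $q=1-u$. Part (a) and inequality (2) give $(q+t)^2\le2\mathbb E_\mu a\le t^2+2qb$, so $q\le2(b-t)$. Equality forces all the mass above $t$ to lie at $b$.

(c) Here $f_\mu$ is the largest of the right sides of (1) for $E=\emptyset,\{a\},\{a,b\}$. Their suprema are $0$, $1-q-t$ and $1-\sqrt{t^2+2qb}$. The third is positive. The second is attained only at $t$. It is at least the third exactly when $q\le2(b-t)$, and larger when this inequality is strict. ∎

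A direct calculation gives $T(\delta_a)=\{\sqrt{2a}\}$ for $a<1/2$, $T(\delta_{1/2})=\{0,1\}$, and $T(\delta_a)=\{0\}$ for $a>1/2$. A revealed budget thus wins $\sqrt{a/2}$ if $a<1/2$, and $1$ if $a>1/2$.

The next lemma concerns signals under which the budget can be adjusted without detection.

**Lemma 5.3.** *Let $g=g_\rho$, where $\rho$ is a distribution on $T(\mu)$. Each of the following conditions implies that $g(a)\le ka$ for all $a>0$.*

*(a) $W(\mu)>0$, and the right derivative of $g$ is at most $k$ at $\mu$-almost every $a$.*

*(b) $k>1$, and $\mu$-almost every $a$ maximizes $g(x)-kx$ over $x\ge\min\{a,1/4\}$.*

*Proof.* (a) Let $\tau=\min T(\mu)$, which is positive. On $(0,\tau)$ the function $g$ is linear through the origin. This interval has positive mass by Lemma 5.2(a), so the slope there is at most $k$. Concavity gives the claim.

(b) By (a), it suffices to exclude $W(\mu)=0$. The maximization condition makes the support of $\mu$ bounded. If $W(\mu)=0$, its largest point $b$ is at least $1/2$. By continuity, $b$ maximizes $g(x)-kx$ on $[1/4,\infty)$. Therefore

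$$
k\le g'(b-)=\int_{[b,\infty)}\frac{\rho(dt)}t .
$$

By Lemma 5.2(a), any $t\in T(\mu)$ with $t\ge b$ has $u=1$, and hence $t=1$. The integral is thus at most $1$, a contradiction. ∎

### 5.2 Equilibrium budgets

An *outcome* is a random triple $(a,\nu,t)$ such that $t\in T(\nu)$ and the conditional law of $a$ given $(\nu,t)$ is $\nu$.

Every equilibrium yields an outcome. Put $\nu=\mu_s$, and draw $t$ from the distribution in Lemma 5.1(a), independently of $a$ given $s$. All budgets that are bought earn the same payoff, so

$$
\mathbb E[g_t(a)\mid a]=U+ka\quad\text{almost surely.} \tag{3}
$$

The upper bound will come from the smallest budgets. We must first exclude an infinite descent, in which each budget profits from being pooled with still smaller ones.

**Lemma 5.4.** *Suppose an outcome has $a\le b<1/2$ and $\mathbb E[g_t(a)\mid a]\ge U>0$ almost surely. Then $\underline a=\operatorname{ess\,inf}a$ is positive, and $t>2\underline a$ almost surely.*

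*Proof.* Put $\eta=1-\sqrt{2b}>0$ and $\theta=U/2$. By (2) and Lemma 5.2(a), we have $t>0$ and $\nu((0,t))\ge W(\nu)\ge\eta$. We claim that for some $x>0$ depending only on $\eta$ and $\theta$,

$$
\mathbb E_\nu[g_t(a)-\theta;\ a\le x]\le0 . \tag{4}
$$

If $t\ge x/\theta$, the integrand is nonpositive. Suppose instead that $t<x/\theta$, and put $\tau=2x/\theta$. Then $g_\tau\le g_t$ everywhere, and $g_\tau\le g_t/2$ on $(0,x]$. From $f_\nu(t)\ge f_\nu(\tau)$ we get

$$
\mathbb E_\nu[g_t(a);a\le x]\le2\,\mathbb E_\nu[g_t(a)-g_\tau(a)]\le\tau .
$$

Lemma 5.2(a) also gives $\nu((x,t))\le t^2/(2x)\le x/(2\theta^2)$, so $\nu((0,x])\ge\eta-x/(2\theta^2)$. The left side of (4) is therefore at most $5x/(2\theta)-\theta\eta$, which is negative for small $x$.

Taking expectations in (4) gives $(U-\theta)\,\mathbb P(a\le x)\le0$. Hence $\underline a\ge x$.

Finally, $u=\nu((0,t))$ satisfies $u=t+W(\nu)>t$. So $t^2/2\ge u\underline a>t\underline a$. ∎

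We now record some elementary facts, writing $V$ for $V(k)$. For $k>3/2$, substitution gives

$$
kt^*=\frac{1-4V}2,\quad (t^*)^2=2(1-p^*)A_\ell,\quad p^*=2(A_h-t^*),\quad \frac{A_\ell}{t^*}-kA_\ell=1-kA_h=V, \tag{5}
$$

$$
V>1-\frac k2,\qquad 0<p^*<1,\qquad A_\ell<\frac1{8k^2},\qquad 2A_\ell<t^*<\frac1{2k}<A_h<\frac12 . \tag{6}
$$

For all $k>0$ and $t\in[0,1]$,

$$
\frac{t-kt^2}2<V. \tag{7}
$$

Indeed, for $k>3/2$ the left side is at most $1/(8k)$. For $k\le3/2$, inequality (7) follows from $t+k(1-t^2)\le t+\frac32(1-t^2)\le\frac53$.

The next lemma bounds the average payoff of the budgets that $\mathcal B$ fights.

**Lemma 5.5.** *Suppose $U\ge V$ and $U>1-k/2$. Let $\nu$ be concentrated on $(0,b]$, where $b=(1-U)/k<1/2$. For $t\in T(\nu)$, put*

$$
h=\mathbb E_\nu[g_t(a)-ka\mid a<t].
$$

*Then $h\le U$. Equality requires $k>3/2$, $U=V$, $t=t^*$, $\nu((0,t))=1-p^*$ and $\nu(\{A_h\})=p^*$.*

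*Proof.* By Lemma 5.2(a), $h=(t-kt^2)/(2u)$, where $u=\nu((0,t))$. If $u=1$, then $h<U$ by (7). Otherwise Lemma 5.2(b) gives

$$
2u(U-h)\ge2U(1-2b)+(4U-1)t+kt^2 . \tag{8}
$$

If $k\le3/2$, then $U>1/4$, and the right side is positive. If $k>3/2$, then $k$ times the right side equals

$$
\Big(kt-\frac{1-4U}2\Big)^2+2(k-1)(U-V).
$$

This is nonnegative, and it vanishes only if $U=V$ and $t=t^*$. In that case $b=A_h$, and $h=U$ also requires equality in Lemma 5.2(b). By (5), this gives the stated masses. ∎

### 5.3 Proof of Theorem 4.1

**Parts (a) and (c).** Consider any outcome that satisfies (3) with $U\ge V$ and $U>1-k/2$. By (6), this covers both a violation of (a) and the situation in (c).

Equation (3) gives $a\le(1-U)/k<1/2$, so Lemma 5.4 applies. The set $S=(0,2\underline a]$ has positive probability and almost surely lies below $t$. Whenever $\nu(S)>0$, we therefore have $\mathbb E_\nu[a\mid S]\le\mathbb E_\nu[a\mid a<t]$. Lemma 5.5 then gives

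$$
\mathbb E_\nu[g_t(a)-ka\mid S]=\Big(\frac1t-k\Big)\mathbb E_\nu[a\mid S]\le\max\{h,0\}\le U . \tag{9}
$$

By (3), the left side of (9) has average $U$ when weighted by $\nu(S)$. So (9) holds with equality almost surely on the event $\{\nu(S)>0\}$. Since $U>0$, on this event $h=U$ and $\nu((2\underline a,t))=0$. Lemma 5.5 now gives $k>3/2$ and $U=V$, which proves (a).

The same lemma gives $t=t^*$ on this event. For budgets in $S$, equation (3) thus reads $a(1/t^*-k)=V$, so $a=A_\ell$. Consequently $\underline a=A_\ell$, and $(\nu,t)=(\mu^*,t^*)$ whenever $\nu(S)>0$. On that event $g_t(a)-ka=V$ identically, by (5).

Suppose that the event $\{\nu(S)=0\}$ has positive probability. Conditioning on it gives another outcome. This outcome still satisfies (3) with $U=V$, because the part removed has $g_t(a)-ka=V$ identically. The argument above shows that its budgets have essential infimum $A_\ell$. But they all exceed $2A_\ell$, a contradiction.

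Hence $\nu=\mu^*$ almost surely, and $U_{\mathcal B}=1-p^*-t^*=1-3/(2k)$.

**Part (b), Case 1: $k\le3/2$.** Under full revelation, a budget $a>1/2$ earns $1-ka$. So every equilibrium has $U\ge1-k/2$, and (a) gives equality.

For existence, let $\mathcal A$ buy $1/2$, and let $\mathcal B$ answer this budget with $t=0$. Larger budgets earn less, and so do smaller ones, by (7).

**Part (b), Case 2: $k>3/2$.** For existence, let $\mu=\mu^*$. After *pass*, let $\mathcal B$ use $t^*$, which is optimal by (5) and Lemma 5.2(c). After *low*, its belief is $\delta_{A_0}$. After *fail*, let it believe $\delta_{1/2}$ and use $t=1$.

Both $A_\ell$ and $A_h$ earn $V$. The budget $A_0$ earns less than $V$ after either of its signals, by (5) and (7). Every other budget earns $\min\{1,a\}-ka<0$. So this is an equilibrium.

Now take an arbitrary equilibrium of $\sigma^*$.

*Step 1: fail does not occur.* Since $A_0<1/(8k^2)$, buying $A_0$ shows that

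$$
U\ge\tfrac12\sqrt{A_0/2}-kA_0>0 .
$$

Suppose *fail* has positive probability, and let $g$ be the function $g_\rho$ that Lemma 5.1(a) assigns to it. All but three budgets produce *fail*. By continuity, $g(a)-ka\le U$ for all $a>0$, with equality almost everywhere under the belief. Lemma 5.3(b) then gives $U\le0$, a contradiction.

Thus *pass* has positive probability, and its belief $\nu$ is concentrated on $\{A_0,A_\ell,A_h\}$. Let $\rho$ be the distribution that Lemma 5.1(a) assigns to *pass*. Assume, for a contradiction, that $U<V$.

*Step 2: the adversary sometimes fights $A_h$.* Buying $A_h$ earns at most $U<1-kA_h$, so $\rho$ gives positive mass to $(A_h,\infty)$. By Lemma 5.2(a), the only possible element of $T(\nu)$ there is $r=\sqrt{2\mathbb E_\nu a}$. Hence $r>A_h$, $W(\nu)=1-r$, and $\pi=\rho(\{r\})>0$.

The mass $q=\nu(\{A_h\})$ is positive, since otherwise $r\le\sqrt{2A_\ell}<A_h$. So $A_h$ is bought in equilibrium, and

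$$
U=V-\pi\Big(1-\frac{A_h}r\Big). \tag{10}
$$

*Step 3: bounds on $T(\nu)$.* Define $\tau\ge0$ by $\tau^2=2\mathbb E_\nu[a;a\le A_\ell]$, so that $r^2=\tau^2+2qA_h$. Inequality (2) with $E=(0,A_\ell]$ gives $r\le q+\tau$. Squaring yields $q\ge2(A_h-\tau)$. Hence

$$
\tau^2\le2(1-q)A_\ell\le2A_\ell(1-2A_h+2\tau).
$$

By (5), the two ends are equal at $\tau=t^*$. The other root of that quadratic equation is negative, so $\tau\le t^*$. Moreover,

$$
r^2\ge\tau^2+4A_h(A_h-\tau)=(2A_h-\tau)^2,
$$

so $r\ge2A_h-t^*$. Every element of $T(\nu)$ other than $r$ is at most $A_h$. By Lemma 5.2(a), it is therefore at most $\tau\le t^*$.

*Step 4: a profitable deviation.* By Step 3, buying $A_\ell$ earns at least

$$
V-\pi\frac{A_\ell}{t^*}\Big(1-\frac{t^*}r\Big)>V-\frac\pi2\Big(1-\frac{t^*}r\Big)\ge V-\pi\Big(1-\frac{A_h}r\Big).
$$

The first inequality uses $2A_\ell<t^*<r$, and the second uses $r\ge2A_h-t^*$. By (10), the right side is $U$, a contradiction. So $U\ge V$, and (a) gives equality. ∎

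### 5.4 Proofs of Corollary 4.1 and Theorem 4.2

*Proof of Corollary 4.1.* Treating the announcement as the signal, any equilibrium yields an outcome that satisfies (3). The proof of Theorem 4.1(a) used nothing else, so $U\le V$.

For attainment, keep the on-path play constructed in Theorem 4.1(b), with the announcement $\{1/2\}$ or $\{A_\ell,A_h\}$. Consider any other announcement $M$.

If $M$ meets $(0,1/2]$, let $a'$ be its largest point there. Let $\mathcal B$ believe $\delta_{a'}$ and use $t=\sqrt{2a'}$. Budgets $a\le a'$ then earn at most $\max\{0,(t-kt^2)/2\}$, which is less than $V$ by (7). If $M$ does not meet $(0,1/2]$, let $\mathcal B$ believe $\delta_{\min M}$. In either case, budgets above $1/2$ earn less than $1-k/2\le V$. No deviation pays. ∎

*Proof of Theorem 4.2.* Let $\Phi(a)=\sqrt{a/2}-K(a)$ for $a<1/2$, and $\Phi(a)=1-K(a)$ otherwise. This function is upper semicontinuous and is positive for small $a$. It tends to $0$ at $0$ and to $-\infty$ at infinity. So it attains a maximum $R>0$, which is an equilibrium payoff of full revelation. We may therefore assume $U>R$.

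Equation (3) holds with $K(a)$ in place of $ka$. Hence $a\le b$, where $b=K^{-1}(1-U)<1/2$, and Lemma 5.4 applies. Let $\underline t=\operatorname{ess\,inf}t\ge2\underline a$. Applying (3) to budgets near $\underline a$ gives $U+K(\underline a)\le\underline a/\underline t$. Put

$$
\tau=\frac{\underline a}{U+K(\underline a)} .
$$

Then $\tau\ge\underline t$. Also $\tau<\sqrt{2\underline a}$, because $U>\Phi(\underline a)$.

Almost surely $t^2\ge2u\underline a$, where $u=\nu((0,t))$. When $t<\sqrt{2\underline a}$, this forces $u<1$, and Lemma 5.2(b) gives

$$
t^2\ge2\underline a(1-2b+2t).
$$

The positive solutions of this inequality form a closed half-line. It contains $\underline t$, and hence $\tau$.

Define $q$ by $1-q=\tau^2/(2\underline a)$. Then $0<q\le2(b-\tau)$ and $\underline a<\tau<b$. By Lemma 5.2(c), $\tau$ is optimal against the belief $(1-q)\delta_{\underline a}+q\delta_b$.

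Merge these two budgets and reveal the others. The first earns $\underline a/\tau-K(\underline a)=U$, and the second earns $1-K(b)=U$. All other budgets earn at most $R$. ∎

### 5.5 Proof of Theorem 4.3

**Part (a).** Let $\mu$ be the distribution of the total budget. For each $t$, we have $U_{\mathcal B}=\mathbb EW(\mu_s)\ge\mathbb Ef_{\mu_s}(t)=f_\mu(t)$. Thus

$$
U_{\mathcal B}\ge W(\mu). \tag{11}
$$

So $w\in[0,1]$, and (2) gives $\mathbb Ea\ge w^2/2$. The Lotto payoff of $\mathcal A$ is at most $1-U_{\mathcal B}=w$. Hence $U\le w-kw^2/2$.

**Part (b).** A tiny first purchase will encode a secret choice. Together with a public random draw, this choice determines whether $\mathcal A$ is permitted a large budget. The idea is that of coin flipping with a sealed commitment [17].

By continuity, we may assume that $w=j/m$ with integers $0<j<m$. Choose $H$ close to $w/2$ with $w/2<H<\min\{1/2,1/k\}$. Next choose $\delta\in(0,1)$ with $w/(1-\delta)<2H$. Finally, choose $L>0$ so small that

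$$
\frac w{1-\delta}<2\big(H-\sqrt{2L}\big),\qquad \delta\sqrt{L/2}>kL,\qquad \zeta:=\sqrt{\frac L{2(1-2H)}}<1-kH . \tag{12}
$$

In particular, $L<\min\{H,1/4\}$. Assign a distinct *code* $c_I\in(0,L)$ to each $j$-element subset $I$ of $\{1,\dots,m\}$.

The first signal is a uniform draw $i\in\{1,\dots,m\}$, independent of the first purchase. The second signal is as follows.

- If the total is $L$, it is *low* with probability $\delta$, and *pass* otherwise.
- If the total is $H$ and the first purchase was a code $c_I$ with $i\in I$, it is *pass*.
- In all other cases, it is *fail*.

Fix any equilibrium. Let $e_i$ be the net payoff from the total $L$ after the draw $i$. By (12), $e_i\ge\delta\sqrt{L/2}-kL>0$.

*Step 1: fail does not occur.* Take an optimal plan that fails after $i$, with total $a$. If its first purchase exceeds $L$, it fails after every draw. Postponing that purchase to the second round then changes neither totals nor signals. So we may assume that the first purchase is at most $L$.

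After $i$, the plan could instead choose the total $L$. Hence $a$ earns at least $e_i>0$. The plan could also choose any total $x\ge\min\{a,1/4\}$ other than $L$ and $H$, and still produce *fail*.

If $(i,\textit{fail})$ had positive probability, Lemma 5.1(a) and continuity would thus give the hypothesis of Lemma 5.3(b). Almost every budget producing this history would then earn at most zero, a contradiction.

*Step 2: after some draw, $H$ wins everything.* Let $q_i$ be the probability of the total $H$ after the draw $i$. By Step 1, $\sum_iq_i\le j$. Fix $i$ with $q_i\le w$.

The belief after $(i,\textit{pass})$ is concentrated on $\{L,H\}$, with mass $q\le w/(1-\delta)<2H$ on $H$. Its unique optimal $t$ is $\sqrt{2(1-q)L}$, which is less than $H$. This follows from (12) and Lemma 5.2(c), or from the formula for $T(\delta_L)$ if $q=0$.

So $H$ wins everything after $(i,\textit{pass})$, and $L$ wins at most $\zeta$ after either of its signals. For each draw $i'$, write

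$$
d_{i'}=P_{(i',\textit{pass})}(H)-kH-e_{i'}
$$

for the gain from a permitted total $H$. We have shown that $d_i\ge1-kH-\zeta>0$.

*Step 3: the payoffs.* A plan that never fails chooses $H$ on a set $J$ of at most $j$ draws, and every such set is feasible. The plan earns

$$
\frac1m\sum_{i'=1}^me_{i'}+\frac1m\sum_{i'\in J}d_{i'} .
$$

Since $q_i<1$, some optimal $J$ omits $i$. Optimality forces $|J|=j$ and $d_{i'}\ge d_i$ for all $i'\in J$. Therefore $U\ge w(1-kH-\zeta)$.

The total is $L$ with probability at least $1-w$. So (11) and (2) give $U_{\mathcal B}\ge1-w-\sqrt{2L}$. Taking $H$ close to $w/2$, and then $L$ small, gives both bounds.

*Step 4: existence.* Let $\mathcal A$ choose a code $c_I$ uniformly. Let it complete the total to $H$ if $i\in I$, and to $L$ otherwise. After *fail*, let $\mathcal B$ believe $\delta_{1/2}$ and use $t=1$, so that failing earns a negative payoff.

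Every $q_i$ equals $w$. By Step 2 and Lemma 5.1(b), we can choose the same continuation after each draw, so that the $d_i$ are equal and positive. The plans used are then optimal. ∎

### 5.6 Proof of Proposition 4.1

**Part (a).** In the last round, $\mathcal A$ can add any rational amount $z>0$ without changing the public history. So almost surely $P_s(a+z)-kz\le P_s(a)$ for all such $z$. By Lemma 5.1(a), the corresponding $g_\rho$ has right derivative at most $k$, $\mu_s$-almost everywhere.

If $W(\mu_s)>0$, the conditional net payoff of $\mathcal A$ is at most $0$, by Lemma 5.3(a). If $W(\mu_s)=0$, the conditional mean budget is at least $1/2$, so that payoff is at most $1-k/2$.

For $k\ge2$, secrecy attains the bound with $a=1/(2k^2)$ and $t=1/k$. For $k<2$, let the first signal state whether the first purchase is at least $1/2$, and let $\mathcal A$ buy $1/2$. Let $\mathcal B$ believe $\delta_{1/2}$ after either answer, using $t=0$ after "yes" and $t=1$ after "no". A deviation to "no" earns at most $(1-k)_+\le1-k/2$.

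**Part (b).** This is a security-level argument of the kind used for strategically zero-sum games [18]. Put $x=\sqrt{2\mathbb Ea}$ and $y=\sqrt{2k\,\mathbb EB}$.

A player who buys $t/2$ and plays the uniform law on $[0,t]$ holds the opponent's Lotto payoff to at most the opponent's mean budget divided by $t$. This is true whatever the opponent learns about the budgets. Optimizing $t$ gives $U\ge(1-y)_+$ and $U_{\mathcal B}\ge(1-x)_+$. Since $U+U_{\mathcal B}=1-k\mathbb Ea-\mathbb EB$,

$$
1\ge\Big[\frac{kx^2}2+(1-x)_+\Big]+\Big[\frac{y^2}{2k}+(1-y)_+\Big].
$$

The brackets are uniquely minimized at $x=\min\{1,1/k\}$ and $y=\min\{1,k\}$, and their minima sum to $1$. All the inequalities are therefore equalities, which gives the stated payoffs. ∎

## 6. Conclusion

We solved the problem of signaling a secretly chosen budget in a General Lotto game, over all public signaling policies and for all linear costs. A signaler whose unit cost is at most $3/2$ times the adversary's can do no better than to reveal its budget. A signaler with a higher cost should certify that its budget is one of two specific values and conceal which. For any signaler at a cost disadvantage, a second round approaches the bound that holds for every finite number of rounds.

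The proofs use that signals are public, that costs are commonly known, and that the adversary's cost is linear. We have not determined the optimal one-round policy without these assumptions.

## References

[1] K. Paarporn and P. N. Brown. Strategically revealing capabilities in General Lotto games. arXiv:2211.14907, 2022.

[2] K. Paarporn, R. Chandan, M. Alizadeh and J. R. Marden. A General Lotto game with asymmetric budget uncertainty. arXiv:2106.12133, 2021.

[3] E. Kamenica and M. Gentzkow. Bayesian persuasion. *American Economic Review*, 101, 2011.

[4] H. Sawada, R. Boleslavsky, K. W. Ramsay and M. Shadmehr. Designing signals for deterrence. arXiv:2609.14625, 2026.

[5] R. Boleslavsky and K. Kim. Bayesian persuasion and moral hazard. Working paper, 2018.

[6] S. Lau. Information and bargaining in the hold-up problem. *RAND Journal of Economics*, 39, 2008.

[7] A. Nguyen and T. Y. Tan. Information control in the hold-up problem. *RAND Journal of Economics*, 50, 2019.

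[8] S. Baliga and T. Sjöström. Strategic ambiguity and arms proliferation. *Journal of Political Economy*, 116, 2008.

[9] A. Meirowitz and A. E. Sartori. Strategic uncertainty as a cause of war. *Quarterly Journal of Political Science*, 3, 2008.

[10] T. Hinnosaar. Optimal sequential contests. arXiv:1802.04669.

[11] J. Bizzotto, T. Hinnosaar and A. Vigier. The limits of limited commitment. arXiv:2205.05546.

[12] V. Conitzer. Computing equilibria with partial commitment. arXiv:1610.04312, 2016.

[13] S. Hart. Discrete Colonel Blotto and General Lotto games. *International Journal of Game Theory*, 36, 2008.

[14] D. Kovenock and B. Roberson. Generalizations of the General Lotto and Colonel Blotto games. *Economic Theory*, 71, 2021.

[15] H. Feng and D. Hobson. Gambling in contests with random initial law. *Annals of Applied Probability*, 26, 2016.

[16] V. Strassen. The existence of probability measures with given marginals. *Annals of Mathematical Statistics*, 36, 1965.

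[17] M. Blum. Coin flipping by telephone: a protocol for solving impossible problems. *ACM SIGACT News*, 15, 1983.

[18] H. Moulin and J.-P. Vial. Strategically zero-sum games: the class of games whose completely mixed equilibria cannot be improved upon. *International Journal of Game Theory*, 7, 1978.
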